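# A density theorem for nonconvex functions on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper lower semicontinuous convex function on an Hadamard space is known to have subgradients on a dense subset of its domain. We remove the convexity assumption: on every Hadamard space, every proper lower semicontinuous function has a Fréchet subgradient in the completed tangent cone at a dense set of points of its domain. If all tangent directions are realized by geodesics, as in complete ℝ-trees and Euclidean buildings, this gives Fréchet subgradients in the dual space of Ahmadi Kakavandi and Amini. The latter conclusion fails in general. We construct a Lipschitz function on a separable Hadamard space which has no Fréchet subgradient at any point, either in that dual space or in its linear span.

**Keywords:** Subdifferential, Hadamard space, density theorem, tangent cone, warped product.

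**MSC(2020):** Primary: 49J52; Secondary: 53C23, 49J27.

## 1. Introduction

Subgradients are a useful substitute for derivatives only if there are enough of them. In a Hilbert space this is guaranteed by the density theorem: a proper lower semicontinuous (lsc) function, convex or not, has proximal subgradients on a dense subset of its domain [9, 13]. Fréchet and proximal subdifferentials on Riemannian manifolds were developed along the same lines in [5, 6].

For an Hadamard space $X$, a dual space $X^*$ and a subdifferential $\partial f$ were introduced by Ahmadi Kakavandi and Amini [1]. Movahedi, Behmardi and Soleimani-damaneh [20, Theorem 3.10] proved that $\operatorname{dom}\partial f$ is dense in $\operatorname{int}(\operatorname{dom}f)$ when $f$ is convex and lsc; see also [19]. They also defined a proximal subdifferential for arbitrary functions. The theory of resolvents yields density in all of $\operatorname{dom}f$ for convex $f$, whether subgradients are taken in $X^*$ [16], in its linear span $X^\diamond$ [12], or in the tangent cone [11]. Lewis, López-Acedo and Nicolae [18] obtained subgradients of convex functions at all continuity points, assuming local compactness and extendibility of geodesics. Recently, Domínguez Corella and Villegas-Acuña [14] proved a Brøndsted–Rockafellar theorem for convex functions on geodesic spaces, in terms of proximal points and the metric slope.

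These results rely on nearest points or on minimizers of $f+d^2(z,\cdot)/(2\tau)$, which need not exist without convexity or compactness. The Borwein–Preiss principle [9] produces a minimizer after an infinite series of squared distances is added to $f$. In a Hilbert space this series reduces to a single squared distance, but in a curved or branching space it need not.

In this paper we determine, for each of the three settings above, whether a nonconvex density theorem holds in all Hadamard spaces. It holds for Fréchet subgradients in the completed tangent cone, with a norm bound given by the metric slope (Theorem 3.5). The same theorem gives Fréchet subgradients in $X^*$ when every direction is realized by a geodesic, and it contains [20, Theorem 3.10]. In general Hadamard spaces, density fails for $X^*$ and $X^\diamond$, even for Lipschitz functions (Theorem 3.8). In particular, the proximal subdifferential of [20] can be empty everywhere.

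Notation and known facts are collected in Section 2, and the results are proved in Section 3.

## 2. Preliminaries

Throughout, $(X,d)$ is an Hadamard space, that is, a complete geodesic space in which
$$d^2(y,(1-\lambda)x\oplus\lambda b)\le(1-\lambda)d^2(y,x)+\lambda d^2(y,b)-\lambda(1-\lambda)d^2(x,b)\tag{2.1}$$
for all $x,y,b\in X$ and $\lambda\in[0,1]$. Here $(1-\lambda)x\oplus\lambda b$ is the point of the geodesic $[x,b]$ at distance $\lambda d(x,b)$ from $x$. When $x$ is fixed we denote it by $b_\lambda$. We refer to [7, 10] for background.

The quasi-inner product of Berg and Nikolaev [8] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
It satisfies the Cauchy–Schwarz inequality, so that
$$|\langle\overrightarrow{xb},\overrightarrow{xy}\rangle-\langle\overrightarrow{xc},\overrightarrow{xy}\rangle|=|\langle\overrightarrow{cb},\overrightarrow{xy}\rangle|\le d(b,c)\,d(x,y).\tag{2.2}$$
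The dual space $X^*$ consists of the functions $[t\overrightarrow{ab}]:(x,y)\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$ with $t\in\mathbb R$ and $a,b\in X$. Its linear span is $X^\diamond$.

Fix $x\in X$. For $t\ge0$ and $b\in X$, let $t\log_xb$ denote the initial velocity of the geodesic $h\mapsto b_{th}$. These velocities form a metric space $T_x^0X$ with
$$d_x(t\log_xb,s\log_xc)=\lim_{h\downarrow0}h^{-1}d(b_{th},c_{sh}),\tag{2.3}$$
where velocities at distance zero are identified. The *tangent cone* $T_xX$ is the completion of $T_x^0X$. Put $|u|=d_x(u,0)$ and $\langle u,v\rangle=\frac12(|u|^2+|v|^2-d_x^2(u,v))$. We have
$$|t\log_xb|=t\,d(x,b),\qquad \log_xb_\lambda=\lambda\log_xb,\qquad d_x(t\log_xb,t\log_xc)\le t\,d(b,c).\tag{2.4}$$
The first variation formula and angle comparison [10, Chapter II.3] give
$$\langle t\log_xb,\log_xy\rangle=\lim_{\lambda\downarrow0}\frac t\lambda\langle\overrightarrow{xb},\overrightarrow{xy_\lambda}\rangle\ge t\langle\overrightarrow{xb},\overrightarrow{xy}\rangle.\tag{2.5}$$
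We call $X$ *tangentially complete* if $T_x^0X=T_xX$ for all $x$, that is, if every direction is realized by a geodesic.

Let $f:X\to(-\infty,+\infty]$ and $x\in\operatorname{dom}f=\{f<+\infty\}$. As in [20], $x^*\in X^*$ belongs to $\partial f(x)$ if $f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle$ for all $y$. It belongs to the proximal subdifferential $\partial_Pf(x)$ if, for some $k>0$,
$$f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle-k\,d^2(x,y)\quad\text{for all $y$ near }x.$$
The *defect* $e_{f,x}(x^*)\in[0,+\infty]$ of $x^*\in X^\diamond$ is the infimum of the numbers $\varepsilon>0$ such that
$$f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle-\varepsilon\, d(x,y)\quad\text{for all $y$ near }x.$$
The Fréchet subdifferential is $\partial_Ff(x)=\{x^*\in X^*:e_{f,x}(x^*)=0\}$. Thus $\partial f\subseteq\partial_Pf\subseteq\partial_Ff$. The number $|\nabla f|(x)=e_{f,x}(0)$ is the usual metric slope [4].

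Finally, let $D$ and $F$ be Hadamard spaces, and let $w:D\to[1,\infty)$ be convex and Lipschitz. The *warped product* $D\times_wF$ is the set $D\times F$ with the length metric in which a Lipschitz curve $(\gamma_D,\gamma_F)$ has length
$$\int\sqrt{v_D^2+w(\gamma_D)^2v_F^2}\,dt,$$
where $v_D$ and $v_F$ are the speeds of the components. By a theorem of Alexander and Bishop ([2] and [3, Theorem 2.2]), $D\times_wF$ is an Hadamard space.

## 3. Main results

We first show that, to first order at $x$, the functional $[t\overrightarrow{xb}]$ depends only on the vector $t\log_xb$, and that this dependence is nonexpansive.

**Lemma 3.1.** *For $x,y,b\in X$ and $\lambda\in(0,1]$,*
$$0\le\frac1\lambda\langle\overrightarrow{xb_\lambda},\overrightarrow{xy}\rangle-\langle\overrightarrow{xb},\overrightarrow{xy}\rangle\le\frac{d^2(x,y)}{2\lambda}.\tag{3.1}$$
*Moreover, if $u=t\log_xb$, $u'=s\log_xc$ and $\varepsilon>0$, then for all $y$ near $x$,*
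$$|t\langle\overrightarrow{xb},\overrightarrow{xy}\rangle-s\langle\overrightarrow{xc},\overrightarrow{xy}\rangle|\le(d_x(u,u')+\varepsilon)\,d(x,y).\tag{3.2}$$

*Proof.* The left inequality in (3.1) is a rearrangement of (2.1). For the right one, put $L=d(x,b)$, $\delta=d(x,y)$, $p=d(b_\lambda,y)-\lambda L$ and $q=d(b,y)-L$. The triangle inequality gives $q\le p$ and $|q|\le\delta$. Hence
$$\frac1\lambda\langle\overrightarrow{xb_\lambda},\overrightarrow{xy}\rangle=-Lp+\frac{\delta^2-p^2}{2\lambda}\le-Lq+\frac{\delta^2}{2\lambda},\qquad \langle\overrightarrow{xb},\overrightarrow{xy}\rangle=-Lq+\frac{\delta^2-q^2}{2}\ge-Lq.$$
This proves (3.1).

For small $h>0$ it follows that $h^{-1}\langle\overrightarrow{xb_{th}},\overrightarrow{xy}\rangle-t\langle\overrightarrow{xb},\overrightarrow{xy}\rangle$ lies in $[0,\delta^2/(2h)]$, and likewise for $s$ and $c$. By (2.2), the left side of (3.2) is at most $h^{-1}d(b_{th},c_{sh})\,\delta+\delta^2/(2h)$. Choose first $h$ small, using (2.3), and then $\delta$ small. □

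The lemma allows the Fréchet condition to be extended by continuity to the whole tangent cone.

**Definition 3.2.** Let $x\in\operatorname{dom}f$. A vector $v\in T_xX$ is a *tangent Fréchet subgradient* of $f$ at $x$ if there are $t_n\ge0$ and $z_n\in X$ such that $t_n\log_xz_n\to v$ and $e_{f,x}([t_n\overrightarrow{xz_n}])\to0$. The set of these vectors is denoted by $\partial_Tf(x)$.

By the next result, $\partial_Tf$ is the ordinary Fréchet subdifferential when $X$ is a Hilbert space. For convex $f$ it is described by the subgradient inequality used in [11, 18].

**Proposition 3.3.** *Let $x\in\operatorname{dom}f$ and $v\in T_xX$.*

(i) *$v\in\partial_Tf(x)$ if and only if $e_{f,x}([t\overrightarrow{xb}])\le d_x(t\log_xb,v)$ for all $t\ge0$ and $b\in X$. In that case $|\nabla f|(x)\le|v|$.*

(ii) *$t\log_xb\in\partial_Tf(x)$ if and only if $[t\overrightarrow{xb}]\in\partial_Ff(x)$.*

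(iii) *If $f$ is convex, then $v\in\partial_Tf(x)$ if and only if $f(y)\ge f(x)+\langle v,\log_xy\rangle$ for all $y\in X$. If this holds for $v=t\log_xb$, then $[t\overrightarrow{xb}]\in\partial f(x)$.*

*Proof.* Let $t_n,z_n$ be as in Definition 3.2. By (3.2),
$$e_{f,x}([t\overrightarrow{xb}])\le e_{f,x}([t_n\overrightarrow{xz_n}])+d_x(t\log_xb,t_n\log_xz_n).$$
Letting $n\to\infty$ gives the inequality in (i). The converse holds because $T_x^0X$ is dense in $T_xX$. Taking $t=0$ gives the slope bound. Part (ii) follows from (i) and the definition.

For (iii), let $u=t\log_xb$. If $v\in\partial_Tf(x)$, then convexity, (i) and (2.5) give
$$f(y)-f(x)\ge\limsup_{\lambda\downarrow0}\frac{f(y_\lambda)-f(x)}\lambda\ge\langle u,\log_xy\rangle-d_x(u,v)\,d(x,y).$$
Now let $u\to v$.

Conversely, by (3.2) and (2.5), the function $\langle\cdot,\log_xy\rangle$ is $d(x,y)$-Lipschitz on $T_x^0X$, hence on $T_xX$. The subgradient inequality for $v$ and (2.5) therefore imply
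$$f(y)-f(x)\ge t\langle\overrightarrow{xb},\overrightarrow{xy}\rangle-d_x(u,v)\,d(x,y)\qquad(y\in X).$$
By (i), $v\in\partial_Tf(x)$. The case $u=v$ gives the last assertion. □

The following variational principle replaces the resolvent. Moving a center towards an almost nearest point is an idea of Stechkin [21]. The use of rapidly decreasing errors follows [9], and the bookkeeping reflects the semigroup property of Moreau–Yosida envelopes. Here the center is moved halfway at every step, so the centers themselves converge to the required point. Nonpositive curvature then forces their rescaled directions to converge.

**Theorem 3.4.** *Let $f$ be proper, lsc and bounded below. Let $z_0\in X$, $\tau>0$ and $\tau_n=2^{-n}\tau$, and let $(\alpha_n)_{n\ge0}$ be positive numbers with $\alpha_{n+1}\le\alpha_n/2$. Put $\Phi_0=f+d^2(z_0,\cdot)/(2\tau)$, and suppose that $y_0$ satisfies*
$$\Phi_0(y_0)\le\inf\Phi_0+\tau\alpha_0^2/4.\tag{3.3}$$
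*Then there are $x\in\operatorname{dom}f$, $v\in T_xX$ and $z_1,z_2,\ldots\in X$ such that:*

(i) *$\Phi_0(x)\le\inf\Phi_0+\tau\alpha_0^2/2$ and $d(z_0,x)\le d(z_0,y_0)+\tau\alpha_0$;*

(ii) *$d_x(\tau_n^{-1}\log_xz_n,v)\le2\alpha_n$ for all $n\ge0$;*

(iii) *for all $n\ge0$ and $y\in X$,*
$$f(y)\ge f(x)+\frac1{\tau_n}\langle\overrightarrow{xz_n},\overrightarrow{xy}\rangle-3\alpha_nd(x,y)-\frac{d^2(x,y)}{2\tau_n}.$$

*In particular, $v\in\partial_Tf(x)$.*

*Proof.* Put $\eta_n=\tau_n\alpha_n^2/4$ and $E_n=\sum_{j\ge n}\eta_j$, so that $E_n\le\tau_n\alpha_n^2/2$. Given $z_n$, let
$$\Phi_n=f+\frac{d^2(z_n,\cdot)}{2\tau_n},\qquad m_n=\inf\Phi_n.$$
Choose $y_n$ with $\Phi_n(y_n)\le m_n+\eta_n$, taking the given point when $n=0$. Set
$$z_{n+1}=\tfrac12z_n\oplus\tfrac12y_n,\qquad a_n=d^2(z_n,z_{n+1})/\tau_n.$$
By (2.1), every $y\in X$ satisfies
$$\Phi_n(y)+\frac2{\tau_n}\,d^2\big(z_{n+1},\tfrac12z_n\oplus\tfrac12y\big)\le\Phi_{n+1}(y)+a_n.\tag{3.4}$$
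Also $\Phi_{n+1}(y_n)+a_n=\Phi_n(y_n)$, whence
$$m_{n+1}+a_n\le m_n+\eta_n.\tag{3.5}$$

*The point $x$.* Since $m_n\ge\inf f$, (3.5) shows that $\sum a_n<\infty$. Thus $d(z_n,z_{n+1})=O(\sqrt{\tau_n})$, and $(z_n)$ converges to a point $x$. As $d(z_n,y_n)=2d(z_n,z_{n+1})$, also $y_n\to x$. For $k\ge n$, (3.4) and (3.5) give
$$\Phi_n(y_k)\le\Phi_k(y_k)+\sum_{j=n}^{k-1}a_j\le m_k+\eta_k+\sum_{j=n}^{k-1}a_j\le m_n+E_n.$$
By lower semicontinuity,
$$\Phi_n(x)\le m_n+E_n\qquad(n\ge0).\tag{3.6}$$
In particular, $x\in\operatorname{dom}f$ and the first part of (i) holds.

*The vector $v$.* Let $q_n=\frac12z_n\oplus\frac12x$. Applying (3.4) at $x$, and then (3.6) and (3.5), we get
$$\frac2{\tau_n}d^2(z_{n+1},q_n)\le m_{n+1}+E_{n+1}+a_n-m_n\le E_n.$$
Therefore
$$d(z_{n+1},q_n)\le\tau_{n+1}\alpha_n.\tag{3.7}$$
For $n=0$ this gives $d(z_0,x)=2d(z_0,q_0)\le2d(z_0,z_1)+\tau\alpha_0$, which completes (i).

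Put $v_n=\tau_n^{-1}\log_xz_n=\tau_{n+1}^{-1}\log_xq_n$. By (2.4) and (3.7), $d_x(v_n,v_{n+1})\le\alpha_n$. Hence $(v_n)$ converges to some $v\in T_xX$, and (ii) holds.

*The inequality.* Fix $y\ne x$, and put $\delta=d(x,y)$ and $\ell_j=\tau_j^{-1}\langle\overrightarrow{xz_j},\overrightarrow{xy}\rangle$. From (2.2), (3.7) and (3.1),
$$\ell_{j+1}\ge\tau_{j+1}^{-1}\langle\overrightarrow{xq_j},\overrightarrow{xy}\rangle-\alpha_j\delta\ge\ell_j-\alpha_j\delta.$$
By (3.6), $\Phi_k(y)\ge\Phi_k(x)-E_k$. Consequently, for all $k\ge n$,
$$f(y)-f(x)\ge\ell_k-\frac{\delta^2}{2\tau_k}-E_k\ge\ell_n-\delta\sum_{j=n}^{k-1}\alpha_j-\frac{\delta^2}{2\tau_k}-E_k.\tag{3.8}$$
Let $k\ge n$ be the least index with $\tau_k\alpha_k\le\delta$. Then $E_k\le\alpha_k\delta$, so $\delta\sum_{j=n}^{k-1}\alpha_j+E_k\le2\alpha_n\delta$. If $k=n$, (iii) follows. If $k>n$, then $\delta<\tau_{k-1}\alpha_{k-1}$, so $\delta^2/(2\tau_k)=\delta^2/\tau_{k-1}\le\alpha_n\delta$, and (iii) follows again.

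Finally, (iii) gives $e_{f,x}([\tau_n^{-1}\overrightarrow{xz_n}])\le3\alpha_n\to0$. Together with (ii), this shows that $v\in\partial_Tf(x)$. □

We can now prove the main theorem. Part (b) is the familiar argument with exact minimizers. It is included to show how [20, Theorem 3.10] fits into the general statement.

**Theorem 3.5** (Density). *Let $X$ be an Hadamard space and let $f:X\to(-\infty,+\infty]$ be proper and lsc. For every $p\in\operatorname{dom}f$ and $\varepsilon>0$ there are $x\in\operatorname{dom}f$ and $v\in\partial_Tf(x)$ such that*
$$d(x,p)<\varepsilon,\qquad|f(x)-f(p)|<\varepsilon,\qquad|v|\,d(x,p)<\varepsilon,\qquad|v|\le|\nabla f|(p)+\varepsilon.$$
*In particular, $\operatorname{dom}\partial_Tf$ is dense in $\operatorname{dom}f$. Moreover:*

(a) *If $X$ is tangentially complete, then $v=t\log_xb$ with $[t\overrightarrow{xb}]\in\partial_Ff(x)$. Hence $\operatorname{dom}\partial_Ff$ is dense in $\operatorname{dom}f$.*

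(b) *If $f$ is convex or $X$ is locally compact, one can take $v=t\log_xp$ with $[t\overrightarrow{xp}]\in\partial_Pf(x)$. In the convex case $[t\overrightarrow{xp}]\in\partial f(x)$.*

*Proof.* Put $s=|\nabla f|(p)$ and $\alpha=\varepsilon/5$. Choose a closed ball $B$ about $p$ on which $f\ge f(p)-1$. If $s<\infty$, we also require $f\ge f(p)-(s+\alpha)d(p,\cdot)$ on $B$. Let $g=f$ on $B$ and $g=+\infty$ elsewhere. We shall apply Theorem 3.4 to $g$, with $z_0=p$ and $\alpha_n=2^{-n}\alpha$.

We claim that there are arbitrarily small $\tau>0$ for which some $y_0$ satisfies (3.3) and
$$d(p,y_0)\le(s+2\alpha)\tau.\tag{3.9}$$
This is clear if $s=\infty$. Otherwise put $\sigma=s+2\alpha$ and, for $\eta>0$, let
$$\Psi=g+\sigma\sqrt{d^2(p,\cdot)+\eta^2}.$$
Choose $y_0$ with $\Psi(y_0)\le\Psi(p)$ and $\Psi(y_0)\le\inf\Psi+\eta\alpha^2/(4\sigma)$. Put $\rho=d(p,y_0)$ and $\tau=\sqrt{\rho^2+\eta^2}/\sigma$. Then (3.9) holds. The first condition on $y_0$ implies $\alpha\rho\le\sigma\eta$, so $\tau\to0$ as $\eta\to0$. By concavity of the square root,
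$$\sigma\sqrt{d^2(p,y)+\eta^2}-\sigma\sqrt{\rho^2+\eta^2}\le\frac{d^2(p,y)-\rho^2}{2\tau}.$$
Since $\tau\ge\eta/\sigma$, it follows that $\Phi_0(y)-\Phi_0(y_0)\ge\Psi(y)-\Psi(y_0)\ge-\tau\alpha^2/4$ for every $y$. This proves the claim.

For such $\tau$ and $y_0$, Theorem 3.4 gives $x\in B$ and $v\in\partial_Tg(x)$ with
$$f(x)+\frac{d^2(p,x)}{2\tau}\le f(p)+\frac{\tau\alpha^2}2,\qquad|v|\le\frac{d(p,x)}\tau+2\alpha\le s+5\alpha.\tag{3.10}$$
Let $\tau\to0$. Since $f(x)\ge f(p)-1$, the first inequality forces $x\to p$. By lower semicontinuity it then gives $f(x)\to f(p)$ and $d^2(p,x)/\tau\to0$. Hence $|v|\,d(p,x)\to0$. For small $\tau$ the point $x$ is interior to $B$, so $\partial_Tg(x)=\partial_Tf(x)$. This proves the main assertion, and (a) follows from Proposition 3.3(ii).

In case (b), $y_0$ can be chosen to minimize $\Psi$ exactly, or $\Phi_0$ if $s=\infty$. Indeed, in the locally compact case we may take $B$ compact, and a proper convex lsc function with bounded domain attains its minimum [7]. The computation above shows that $y_0$ then minimizes $\Phi_0$. Thus $x=y_0$ and $v=\tau^{-1}\log_xp$ satisfy (3.10), and
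$$f(y)\ge f(x)+\frac1\tau\langle\overrightarrow{xp},\overrightarrow{xy}\rangle-\frac{d^2(x,y)}{2\tau}\qquad(y\in B).$$
For small $\tau$ this gives $[\tau^{-1}\overrightarrow{xp}]\in\partial_Pf(x)$. Parts (ii) and (iii) of Proposition 3.3 finish the proof. □

The norm estimate yields a Brøndsted–Rockafellar theorem. In Hadamard spaces it complements [14, Theorem 1.7]: it provides a subgradient rather than a slope bound, and it needs neither convexity nor the existence of proximal points.

**Corollary 3.6.** *Let $f$ be proper, lsc and bounded below, let $\varepsilon,\lambda>0$, and suppose that $f(p)<\inf f+\varepsilon$. Then there are $x$ and $v\in\partial_Tf(x)$ with $d(x,p)<\lambda$, $f(x)<\inf f+\varepsilon$ and $|v|<\varepsilon/\lambda$.*

*Proof.* Choose positive $\varepsilon'<\varepsilon$ and $\lambda'<\lambda$ with $f(p)<\inf f+\varepsilon'$ and $\varepsilon'/\lambda'<\varepsilon/\lambda$. Ekeland's principle [15] gives $q$ with $d(p,q)\le\lambda'$, $f(q)\le f(p)$ and $|\nabla f|(q)\le\varepsilon'/\lambda'$. Apply Theorem 3.5 at $q$ with a sufficiently small tolerance. □

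We next show that the completion of $T_x^0X$ cannot be avoided in Theorem 3.5, even if arbitrary finite sums of elements of $X^*$ are allowed. The construction uses a warped product in which sufficiently long distances do not detect rotations of the base.

**Lemma 3.7.** *Let $\beta>0$, let $D$ be a closed ball about $0$ of radius at most $1/\beta$ in a Hilbert space, and let $F$ be an Hadamard space. Put*
$$w(r)=1+\beta r,\qquad G(R)=\int_0^R\sqrt{1-w(r)^{-2}}\,dr,$$
*and let $W$ be the warped product of $D$ and $F$ with warping function $w(\|h\|)$. If $L=d_F(p,q)\ge4/\beta$, then*
$$d_W\big((h,p),(k,q)\big)=L+G(\|h\|)+G(\|k\|)\qquad(h,k\in D).$$

*Proof.* Consider a Lipschitz curve joining the two points. Let $r(t)$ be the norm of its first component, and put $r_0=\min r$ and $c=w(r_0)$. Since $|r'|\le v_D$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$\sqrt{v_D^2+w(r)^2v_F^2}\ge c\,v_F+\sqrt{1-c^2/w(r)^2}\;|r'|.\tag{3.11}$$
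The length is therefore at least $cL+I(\|h\|)+I(\|k\|)$, where
$$I(R)=\int_{r_0}^R\sqrt{1-c^2/w(r)^2}\,dr=c\,G\Big(\frac{R-r_0}c\Big).$$
The last equality uses $w(r_0+cs)=c\,w(s)$. Since $c\ge1$ and $G$ is nonnegative and 1-Lipschitz, for $r_0\le R\le1/\beta$ we have
$$I(R)\ge G(R)-\Big(R-\frac{R-r_0}c\Big)=G(R)-\frac{r_0(1+\beta R)}c\ge G(R)-2r_0.$$
Thus the length is at least $L+G(\|h\|)+G(\|k\|)+r_0(\beta L-4)$. This proves the lower bound.

For the upper bound, choose $\theta_h\in[0,\pi/2)$ with $\sec\theta_h=w(\|h\|)$. As $\theta$ decreases from $\theta_h$ to $0$, move the first component radially from $h$ to $0$, with norm $(\sec\theta-1)/\beta$. At the same time, move the second component from $p$ towards $q$ at speed $1/\beta$. With $c=1$, both sides of (3.11) equal $\sec^2\theta/\beta$. Hence this arc has length $\theta_h/\beta+G(\|h\|)$.

Construct the corresponding arc from $(k,q)$. Since $(\theta_h+\theta_k)/\beta<4/\beta\le L$, the two arcs can be joined in $\{0\}\times[p,q]$ by a segment of length $L-(\theta_h+\theta_k)/\beta$. The resulting curve has the required length. □

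**Theorem 3.8.** *There are a bounded separable Hadamard space $X$ and a Lipschitz function $f:X\to\mathbb R$ such that $e_{f,x}(x^*)>0$ for all $x\in X$ and $x^*\in X^\diamond$. In particular, $\partial_Pf(x)=\partial_Ff(x)=\emptyset$ for every $x$. The space $X$ is bi-Lipschitz equivalent to a closed convex subset of a Hilbert space.*

*Proof.* *The space.* Let $H=L^2(0,1)$, with real inner product $(\cdot,\cdot)$. For $n\ge1$, let $D_n\subset H$ be the closed ball of radius $4^{-n}$ about $0$, and let $w_n$ and $G_n$ be the functions of Lemma 3.7 for $\beta=2^n$. Define Hadamard spaces
$$X_1=D_1,\qquad X_n=D_n\times_{w_n(\|\cdot\|)}X_{n-1}\quad(n\ge2).$$
Let $X=\prod_nD_n$, a bounded closed convex subset of $\ell^2(H)$. For $x,y\in X$, let $d_n(x,y)$ be the distance in $X_n$ between the points given by their first $n$ coordinates. The $n$th warping function takes values in $[1,1+2^{-n}]$, so
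$$d_{n-1}^2(x,y)+\|x_n-y_n\|^2\le d_n^2(x,y)\le(1+2^{-n})^2d_{n-1}^2(x,y)+\|x_n-y_n\|^2.$$
Since $\prod_{n\ge2}(1+2^{-n})<2$, the $d_n$ increase to a metric $d$ with
$$\|x-y\|\le d(x,y)\le2\|x-y\|.\tag{3.12}$$
Thus $(X,d)$ is complete, bounded and separable.

Each warping function attains its minimum value $1$ at the origin. Hence the sequences vanishing after the $n$th coordinate form an isometric copy of $X_n$. The increasing union of these copies is a dense CAT(0) subspace of $X$. Since the completion of a CAT(0) space is CAT(0) [10, Corollary II.3.11], $X$ is an Hadamard space.

*The function.* Let $(Ah)(\xi)=\xi h(\xi)$. The operator $A$ is self-adjoint, has no eigenvectors, and satisfies $(Ah,h)>0$ for $h\ne0$. Put $\varphi(h)=-(Ah,h)/\|h\|$ and $\varphi(0)=0$. The function $\varphi$ is continuous, and its gradient has norm at most $3$ off the origin. Hence
$$f(x)=\sum_{n\ge1}2^{-n}\varphi(x_n)$$
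is 3-Lipschitz on $(X,d)$.

*Absence of subgradients.* Fix $x\in X$ and $x^*\in X^\diamond$. There are real numbers $c_0,\dots,c_m$ and points $b^1,\dots,b^m$, all different from $x$, such that
$$\langle x^*,\overrightarrow{xy}\rangle=c_0d^2(x,y)+\sum_{i=1}^mc_i\big(d^2(b^i,y)-d^2(b^i,x)\big).\tag{3.13}$$
Choose $N$ with $d_N(b^i,x)\ge4\cdot2^{-N}$ for all $i$. Suppose that $y$ has the same first $N$ coordinates as $x$. Then $d_{n-1}(b^i,y)\ge4\cdot2^{-n}$ for every $n>N$, and repeated use of Lemma 3.7 gives
$$d(b^i,y)=d_N(b^i,x)+\sum_{n>N}\big(G_n(\|b_n^i\|)+G_n(\|y_n\|)\big).\tag{3.14}$$

Put $h=x_{N+1}$. For small $s>0$, let $y(s)$ be obtained from $x$ by replacing $h$ with the following vector $h(s)\in D_{N+1}$.

If $h\ne0$, then $Ah$ is not a multiple of $h$. Choose $k\perp h$ with $\|k\|=\|h\|$ and $(Ah,k)>0$, and put $h(s)=h\cos s+k\sin s$. By (3.14), $d(b^i,y(s))=d(b^i,x)$ for all $i$, while
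$$\varphi(h(s))=\varphi(h)-2s(Ah,k)/\|h\|+o(s).$$

If $h=0$, put $h(s)=sk$ for a unit vector $k$. By (3.14), $d(b^i,y(s))-d(b^i,x)=G_{N+1}(s)=o(s)$, while $\varphi(h(s))=-s(Ak,k)$.

In both cases $d(x,y(s))\le2s$ by (3.12), and $\langle x^*,\overrightarrow{xy(s)}\rangle=o(s)$ by (3.13). On the other hand, $f(y(s))-f(x)=-\kappa s+o(s)$ for some $\kappa>0$. Therefore $e_{f,x}(x^*)\ge\kappa/2>0$. □

For this function, $f+d^2(z,\cdot)/(2\tau)$ has no local minimizer for any $z$ and $\tau$, since a local minimizer would carry a proximal subgradient. Thus Theorem 3.5 applies in situations where no proximal point exists.

We end with some tangentially complete spaces, to which Theorem 3.5(a) applies.

1. Hilbert spaces and Hadamard manifolds. Here $\log_x$ maps onto the tangent space.
2. Complete ℝ-trees, with no restriction on branching. All angles are $0$ or $\pi$, so the space of geodesic directions at each point is complete.
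3. Euclidean buildings in the sense of Kleiner and Leeb, discrete or not. Their spaces of geodesic directions are complete [17, Section 4].
4. Countable $\ell^2$-products of tangentially complete spaces $Y_i$ in which geodesic segments extend to rays. By dominated convergence in (2.3), $T_x^0X$ embeds isometrically in the $\ell^2$-product of the complete cones $T_{x_i}Y_i$. The embedding is onto, because every vector in $T_{x_i}Y_i$ has the form $\log_{x_i}b_i$.

The last three classes contain spaces that are nowhere locally compact and have no lower curvature bound. In Hilbert spaces the conclusion of Theorem 3.5(a) is known to hold with $\partial_P$ in place of $\partial_F$. We do not know whether this is so in every tangentially complete Hadamard space.
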